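# A rotation-free proof of the false alarm formula for a-contrario sub-pixel change detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives an elementary proof of the formula by which Robin, Moisan and Le Hégarat-Mascle compute the number of false alarms of their change detector. The formula describes the least-squares residual of an image whose pixels are independent Gaussian variables, with arbitrary means and a common fixed variance. Instead of rotating the image, we integrate over the label means. The result then follows from Pythagoras' theorem, a one-dimensional Gaussian integral and the uniqueness of Laplace transforms. It holds whenever the number of pixels exceeds the rank of the matrix of label proportions. Their difference gives the degrees of freedom, and the mean image enters only through its own residual. The same computation yields the worst-case mean and the incomplete gamma expression used in practice. The gain over the textbook proof lies in the tools required rather than in length: no orthonormal basis and no linear image of a Gaussian vector is needed.

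**Index Terms**—change detection, a-contrario modeling, number of false alarms, least squares, noncentral chi-square law

## I. INTRODUCTION

Land cover is often monitored with images whose pixels are larger than the objects of interest. Robin, Moisan and Le Hégarat-Mascle [1] detect changes in such images by fitting them to a finer reference classification. Following the a-contrario methodology of [2], they declare a subdomain coherent when its residual error is too small to be attributed to noise. Their main result, Theorem 3.1 of [1], computes the corresponding number of false alarms (NFA) as a weighted Gaussian measure of a ball.

In statistical terms, this theorem says that a residual sum of squares follows a scaled noncentral chi-square law. This fact is classical [3], [4]. Its usual proof, which is also the one in [1], passes to orthonormal coordinates adapted to the model. For the central case, Cheng [5] (one regressor) and Elton and Gardner [6] (several regressors) give explicit versions of this construction. Other proofs compute a moment generating function in an orthonormal eigenbasis, as in [7]. All these arguments transform a Gaussian vector by a suitably chosen matrix.

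Here the random image is left in pixel coordinates, and the minimization over the label means is replaced by an integration. This has three benefits:

1) The only probabilistic computation is one-dimensional.
2) The degrees of freedom come from a dilation, without eigenvalues or determinants.
3) The same computation identifies the least favorable mean image, for which [1] needs a separate appendix.

Integrating out regression coefficients is a familiar Bayesian device, which Harville [8] connected with the likelihood of the residuals. We combine it with the fact that variances add under Gaussian convolution. We have not seen this combination used to derive the law of the residual, but neither ingredient is new, and neither is the law itself.

Section II writes the residual error as an integral. Section III proves the theorem, derives its consequences and compares the proof with the classical one. Section IV treats time series, and Section V concludes.

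## II. RESIDUAL ERROR

Let $\mathcal D_{\rm CR}$ be a set of $N$ coarse resolution pixels and $\mathcal L$ a finite set of labels. Label $l$ occupies a proportion $\alpha_l(y)$ of pixel $y$, with $\sum_l\alpha_l(y)=1$. For a non-empty subdomain $D\subset\mathcal D_{\rm CR}$, set

$$A_D=(\alpha_l(y))_{y\in D,\,l\in\mathcal L},\qquad r=\operatorname{rank}A_D,\qquad q=|D|-r .$$

The residual error of $v\in\mathbb R^D$ is

$$\delta(v)=\min_{\mu\in\mathbb R^{\mathcal L}}\|v-A_D\mu\|. \tag{1}$$

Deleting redundant columns of $A_D$ does not change $\delta$. Let $A$ be the resulting matrix, which has $r$ independent columns. For $s>0$ and a vector $x$ of any dimension $d$, write

$$g_s(x)=s^{-d/2}\,e^{-\|x\|^2/(2s)}.$$

**Lemma 2.1:** There is a constant $C\in(0,\infty)$, depending only on $A$, such that for all $v\in\mathbb R^D$ and $s>0$,

$$\int_{\mathbb R^r}g_s(v-A\mu)\,d\mu=C\,s^{-q/2}\,e^{-\delta(v)^2/(2s)}. \tag{2}$$

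*Proof* — Let $\mu^*$ minimize $\|v-A\mu\|$, so that $v-A\mu^*$ is orthogonal to the columns of $A$. Substitute $\mu=\mu^*+\sqrt s\,z$. Then $d\mu=s^{r/2}dz$, and Pythagoras' theorem gives

$$\|v-A\mu\|^2=\delta(v)^2+s\|Az\|^2 .$$

This yields (2) with $C=\int_{\mathbb R^r}e^{-\|Az\|^2/2}dz$, which is finite because $A$ is injective. □

The value of $C$ will never be needed.

## III. A-CONTRARIO CHANGE DETECTION MODEL

### A. Computation of the coherence measure

**Definition 3.1 (Naive model):** Fix $m\in\mathbb R^{\mathcal D_{\rm CR}}$ and $\sigma>0$. Under $H_0(m)$, the pixels $V(y)$ of the image are independent, with laws $\mathcal N(m(y),\sigma^2)$.

A subscript $D$ denotes restriction to $D$. As in [1], put $\eta(k)=N\binom Nk$ and, for $t\ge0$,

$$NFA(D,t,\sigma,m)=\eta(|D|)\cdot\mathbb P_{H_0(m)}[\delta(V_D)\le t]. \tag{3}$$

An observed image $v$ is tested with $t=\delta(v_D)$. The name is justified by the following property, whose standard argument [9] we include for completeness.

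**Proposition 3.1:** Under $H_0(m)$, for every $\varepsilon>0$, the expected number of non-empty $D$ such that $NFA(D,\delta(V_D),\sigma,m)\le\varepsilon$ is at most $\varepsilon$.

*Proof* — Let $F$ be the distribution function of $\delta(V_D)$, and let $\beta=\varepsilon/\eta(|D|)$. The set $\{t:F(t)\le\beta\}$ is an interval unbounded below. The probability that $\delta(V_D)$ lies in it is the supremum of $F$ over it, hence at most $\beta$. Now sum over $D$, using $\sum_{D\ne\emptyset}1/\eta(|D|)=1$. □

To compute (3) we use two standard facts, both proved in Appendix A.

**(F1)** If $X$ has independent coordinates $X_i\sim\mathcal N(a_i,\sigma^2)$, then $\mathbb E\,g_s(X)=g_{s+\sigma^2}(a)$ for all $s>0$.

**(F2)** The law of a random variable $Y\ge0$ is determined by the numbers $\mathbb E\,e^{-uY}$, $u>0$.

**Theorem 3.1:** Let $m$ be arbitrary and assume that $q=|D|-\operatorname{rank}A_D\ge1$. Let $w$ be any vector of $\mathbb R^q$ with $\|w\|=\delta(m_D)$. Then, for all $t\ge0$,

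$$NFA(D,t,\sigma,m)=\eta(|D|)\cdot f(q,t,\sigma,w), \tag{4}$$

where

$$f(q,t,\sigma,w)=\frac1{\sigma^q(2\pi)^{q/2}}\int_{x\in\mathbb R^q,\ \|x\|\le t}e^{-\|x-w\|^2/(2\sigma^2)}\,dx .$$

*Proof* — Let $X$ have independent coordinates $X_i\sim\mathcal N(w_i,\sigma^2)$, $1\le i\le q$, so that $f(q,t,\sigma,w)=\mathbb P[\|X\|\le t]$. For every $s>0$,

$$\begin{aligned}
C\,s^{-q/2}\,\mathbb E\,e^{-\delta(V_D)^2/(2s)}
&=\int_{\mathbb R^r}\mathbb E\,g_s(V_D-A\mu)\,d\mu &&\text{by (2) and Tonelli's theorem}\\
&=\int_{\mathbb R^r}g_{s+\sigma^2}(m_D-A\mu)\,d\mu &&\text{by (F1)}\\
&=C\,g_{s+\sigma^2}(w) &&\text{by (2), as }\|w\|=\delta(m_D)\\
&=C\,s^{-q/2}\,\mathbb E\,e^{-\|X\|^2/(2s)} &&\text{by (F1).}
\end{aligned}$$

By (F2), $\delta(V_D)^2$ and $\|X\|^2$ have the same law. □

This statement contains Theorem 3.1 of [1], read with the two conventions used in its proof:

- The matrix $A_D$ has rank $|\mathcal L|$, so that $q=|D|-|\mathcal L|$.
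- The numbers $m_1,\dots,m_q$ in [1] are orthonormal coordinates of the projection of $m_D$ on $(\operatorname{Im}A_D)^\perp$. They form a vector of norm $\delta(m_D)$, which is therefore an admissible $w$.

Neither convention appears in the printed statement, and Appendix B shows that the formula fails without them. In the remaining case $q=0$, the residual vanishes identically and the NFA equals $\eta(|D|)$.

### B. Discussion on the mean parameter

The detector must work without knowing $m$. For $a>0$ and $x\geq 0$, let

$$\Gamma_{inc}(a,x)=\frac1{\Gamma(a)}\int_0^xe^{-z}z^{a-1}dz .$$

This is the distribution function of the gamma law of shape $a$, whose Laplace transform is $(1+u)^{-a}$. Expanding the transform just computed gives the classical Poisson mixture [10].

**Corollary 3.1:** For $q\ge1$, $w\in\mathbb R^q$ and $t\ge0$, with $\lambda=\|w\|^2/(2\sigma^2)$,

$$f(q,t,\sigma,w)=\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\,\Gamma_{inc}\Big(\frac q2+j,\frac{t^2}{2\sigma^2}\Big). \tag{5}$$

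*Proof* — With $X$ as above and $s=\sigma^2/u$, (F1) reads

$$\mathbb E\,e^{-u\|X\|^2/(2\sigma^2)}=(1+u)^{-q/2}e^{-\lambda+\lambda/(1+u)}=\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}(1+u)^{-q/2-j}.$$

The right side is the transform of a mixture of gamma laws, and (F2) concludes. □

**Corollary 3.2:** If $|D|>|\mathcal L|$, then for every $m$ and $t\geq 0$, whatever the rank of $A_D$,

$$NFA(D,t,\sigma,m)\le\eta(|D|)\cdot\Gamma_{inc}\Big(\frac{|D|-|\mathcal L|}2,\frac{t^2}{2\sigma^2}\Big). \tag{6}$$

Equality holds when $A_D$ has rank $|\mathcal L|$ and $m$ is constant. Under every $H_0(m)$, thresholding the right side at $\varepsilon$, with $t=\delta(V_D)$, detects on average at most $\varepsilon$ subdomains of size greater than $|\mathcal L|$.

*Proof* — For $b>a$, a gamma variable of shape $b$ has the law of a sum of independent gamma variables of shapes $a$ and $b-a$, since the transforms multiply. Hence $\Gamma_{inc}(b,x)\le\Gamma_{inc}(a,x)$. As $q\ge|D|-|\mathcal L|$, (4) and (5) give (6).

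If $m$ is constant, then $\delta(m_D)=0$, because the rows of $A_D$ sum to one. Only the term $j=0$ then remains in (5), which gives the equality case. The last assertion follows from (6) and Proposition 3.1. □

These corollaries recover Corollaries 3.1 and 3.2, Proposition 3.2 and Lemma B.1 of [1]. The last of these is also a special case of Anderson's inequality [11], which we do not use. Throughout, $\sigma$ is fixed in advance. As with the theorem of [1], the results do not cover a value of $\sigma$ estimated from the tested image.

### C. Comparison with the classical proof

The shortest earlier proof we know is the following form of the argument in [1], [4]. Let the columns of $Q$ be an orthonormal basis of $(\operatorname{Im}A_D)^\perp$. Then $\delta(v)=\|Q^Tv\|$, and $Q^TV_D$ is Gaussian with mean $Q^Tm_D$ and covariance $\sigma^2I_q$. This gives (4) for $w=Q^Tm_D$.

For a reader who takes multivariate Gaussian theory for granted, that argument is shorter than ours, and we claim no improvement in length for (4) alone. It rests on orthonormalization, Parseval's identity and the theorem on linear images of Gaussian vectors. The last of these is usually proved with multivariate transforms or an orthogonal change of variables. Our proof needs none of the three, and its only change of variables is a translation followed by a dilation.

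The saving is clearest for (6), which is the formula the algorithm evaluates. After introducing $Q$, one must still maximize over the mean and reduce the integral over the ball to one dimension. Doing so by Laplace transforms uses (F1) and (F2) in addition to the three tools above. Our argument shows that, once (F1) and (F2) are available, the single substitution of Lemma 2.1 replaces all three.

## IV. THE MULTITEMPORAL CASE

Let $\mathcal T$ be a finite set of dates, and let $\omega\subset\mathcal D_{\rm CR}\times\mathcal T$ have section $D_\tau$ at date $\tau$. Suppose that each label has a separate mean at each date, and that all samples are independent Gaussian variables of variance $\sigma^2$. The matrix in (1) is then block diagonal with blocks $A_{D_\tau}$.

The proof of Theorem 3.1 used nothing about this matrix except its rank. The theorem therefore holds with $N|\mathcal T|$ in place of $N$ and

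$$q=|\omega|-\sum_{\tau\in\mathcal T}\operatorname{rank}A_{D_\tau},$$

provided $q\ge1$. When every block has rank $|\mathcal L|$, this is the value $|\omega|-|\mathcal L||\mathcal T|$ used in [1]. Corollary 3.2 holds likewise, with $|\mathcal L||\mathcal T|$ in place of $|\mathcal L|$.

## V. CONCLUSION

The false alarm formula of [1] follows from evaluating one double integral in both orders. Integration over the label means produces the residual error, while integration over the noise adds $\sigma^2$ to the variance of the kernel. The same computation shows that, for a fixed $\sigma$, the incomplete gamma criterion remains valid for every mean image, even when some labels are absent from the tested subdomain.

## APPENDIX A
## FACTS (F1) AND (F2)

*Proof of (F1)* — Both sides factor over the coordinates, so we may take $d=1$. With $S=s+\sigma^2$,

$$\frac{x^2}s+\frac{(x-a)^2}{\sigma^2}=\frac{a^2}S+\frac S{s\sigma^2}\Big(x-\frac{sa}S\Big)^2 .$$

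Therefore

$$\mathbb E\,g_s(X)=(2\pi s\sigma^2)^{-1/2}\,e^{-a^2/(2S)}\,(2\pi s\sigma^2/S)^{1/2}=g_S(a).\qquad\square$$

*Proof of (F2)* — The values $u=1,2,\dots$ give the moments of $e^{-Y}\in[0,1]$. By Weierstrass' approximation theorem, they determine $\mathbb E\,h(e^{-Y})$ for every continuous $h$ on $[0,1]$, hence the law of $Y$. □

## APPENDIX B
## THE CONVENTIONS IN THEOREM 3.1

*The entries of $w$ cannot be taken to be pixel means.* Take one label, two pixels and $m_D=(\theta,\theta)$. Then $\delta(V_D)=|V_1-V_2|/\sqrt2$. For $t>0$, the probability $\mathbb P[\delta(V_D)\le t]$ is thus positive and independent of $\theta$. However, $f(1,t,\sigma,\theta)\to0$ as $\theta\to\infty$.

*The rank cannot be replaced by $|\mathcal L|$.* Take two labels, $m=0$ and three pixels containing only the first label. Then $q=2$, and (5) gives $\mathbb P[\delta(V_D)\le t]=1-e^{-t^2/(2\sigma^2)}$, which is of order $t^2$ as $t\to0$. The value $|D|-|\mathcal L|=1$ would give $f(1,t,\sigma,0)$, which is of order $t$.
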